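# Generalized Subconvexity in Translation Invariant Classes of Optimization Problems

Claude

*Autonomous unpublished manuscript*

We consider convex cones of continuous real functions on $\mathbb{R}^n$ which are invariant under translations and contain the affine functions and one coercive function. For every $m$ we characterize the cones of this kind in which all problems with $m$ inequality constraints are generalized subconvexlike or, equivalently, satisfy Lagrange duality under Slater's condition. After one quadratic change of variables, which is unnecessary for $m\ge2$, each member is the sum of a quadratic polynomial and a function independent of a fixed group of variables, and it is either convex or has at least $m$ negative eigenvalues in those variables. If the cone is also invariant under all isometries, then its members are all convex or all quadratic. We likewise characterize the cones of this kind in which every local minimizer is global, and we obtain a linear operator rule for vector problems with inequality and equality constraints.

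*Keywords:* Generalized subconvexlikeness, alternative theorems, hidden convexity, S-lemma, local minimizers, weak efficiency

*2020 Mathematics Subject Classification:* 90C26, 90C29, 90C46, 26B25

## 1. Introduction and Preliminaries

Alternative theorems and global multiplier rules do not require the data of a problem to be convex. Fan [2] replaced convexity by convexlikeness, Jeyakumar [6] weakened it to subconvexlikeness, and Yang [7] to generalized subconvexlikeness. Adán and Novo [9] carried these concepts to real linear spaces and added partial versions intended for equality constraints. For a single system this line of work is essentially complete, since Flores-Bazán, Hadjisavvas and Vera [13] gave necessary and sufficient conditions for the alternative. All these conditions concern the image of the system. They do not tell us which classes of functions can take the place of the convex functions.

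Some nonconvex classes are known. Quadratic functions admit one constraint, by the theorem of Dines [1] and the S-lemma (see [14]). Quadratic functions with repeated eigenvalues admit several, as shown by Beck [12] and by Wang and Kılınç-Karzan [15]. Eigenvalue multiplicity also appears in the convexity theorem of Gutkin, Jonckheere and Karow [10], and a recent topological sufficient condition is given in [16].

In the converse direction, Nesterov [11, Section 2.1.1] observes that a convex cone of differentiable functions consists of convex functions if it contains the affine functions and all stationary points are global minimizers. This hypothesis already excludes the indefinite quadratic functions. Individual functions whose local minimizers are global were characterized through their level sets by Zang and Avriel [5].

Here we solve the converse problem for convex cones of continuous functions on $\mathbb{R}^n$ which are translation invariant and contain the affine functions and one coercive function. The cone may have infinite dimension, and no differentiability is assumed. The main result (Theorem 4.3) is a necessary and sufficient condition for all problems with $m$ constraints in the cone to be generalized subconvexlike. It says that, in suitable coordinates, all the nonconvexity is quadratic and has index at least $m$. For $m=1$ these coordinates may be nonlinear, and Rosenbrock's function [4] belongs to one of the resulting classes. If the cone is also invariant under isometries, then convex programming and the S-lemma account for every case (Corollary 4.4). We know of no earlier classification of this kind.

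In the second section we show that generalized subconvexlikeness forces local minimizers to be global. In the third we characterize the classes with this weaker property. Two arguments there are adapted from differential geometry: the constancy of an extreme curvature along its lines of curvature, familiar for tight and taut submanifolds [8], and the parallelism of complete rulings [3]. The fourth section contains the alternative theorem, the main result, examples concerning its hypotheses, and the necessary conditions of weak efficiency.

We use the following definitions, where $K=\mathbb{R}^r_+$ and $\emptyset\ne Y\subset\mathbb{R}^r$.

1. $Y$ is *convexlike* (CL) if $Y+K$ is convex, *subconvexlike* (SCL) if $Y+\operatorname{int}K$ is convex, and *generalized subconvexlike* (GSCL) if $\operatorname{cone}(Y)+\operatorname{int}K$ is convex. A mapping has one of these properties if its image has it.
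2. A function $f$ on $\mathbb{R}^n$ is *coercive* if $f(p)\to+\infty$ as $|p|\to\infty$. It is *quadratic* if it is a polynomial of degree at most two.
3. A *quadratic shear* is a mapping $\Phi=\mathrm{id}-N$, where $N:\mathbb{R}^n\to\mathbb{R}^n$ is homogeneous quadratic and $N(p+N(p'))=N(p)$ for all $p,p'$. It is a diffeomorphism with inverse $\mathrm{id}+N$. Once $\Phi$ is fixed we write $\tilde f=f\circ\Phi^{-1}$.

It is known that SCL implies GSCL. Furthermore, if $Y$ is GSCL and does not meet $-\operatorname{int}K$, then some $\lambda\in K\setminus\{0\}$ satisfies $\lambda\cdot y\ge0$ on $Y$ (see [7] and [9, Proposition 2.6, Corollary 3.6]).

## 2. Subconvexlike classes

**Definition 2.1.** *Let $\mathcal C$ be a set of continuous real functions on $\mathbb{R}^n$ and let $m\ge1$.*

1. *$\mathcal C$ is* admissible *if it is a convex cone, contains $f(\cdot+a)$ for all $f\in\mathcal C$ and $a\in\mathbb{R}^n$, and contains all affine functions and some coercive function.*
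2. *$\mathcal C$ has property $(A_m)$ if, whenever $f_0,\dots,f_m\in\mathcal C$ are nowhere simultaneously negative, there exists $\lambda\in\mathbb{R}^{m+1}_+\setminus\{0\}$ with $\sum\lambda_if_i\ge0$ on $\mathbb{R}^n$.*
3. *$\mathcal C$ has property $(L_m)$ if, for all $f_1,\dots,f_m\in\mathcal C$, every local minimizer of $\max_if_i$ is global.*

Since functions may be repeated, both properties become stronger as $m$ grows. The following equivalences are standard.

**Proposition 2.2.** *For an admissible class $\mathcal C$ the following statements are equivalent:*

*(a) Every $(f_0,\dots,f_m)\in\mathcal C^{m+1}$ is SCL.*

*(b) Every $(f_0,\dots,f_m)\in\mathcal C^{m+1}$ is GSCL.*

*(c) $\mathcal C$ has property $(A_m)$.*

*(d) If $f_0,\dots,f_m\in\mathcal C$, the functions $f_1,\dots,f_m$ are negative at some common point, and $v=\inf\{f_0:f_1\le0,\dots,f_m\le0\}$ is finite, then $f_0+\sum_{i\ge1}\lambda_if_i\ge v$ on $\mathbb{R}^n$ for some $\lambda_1,\dots,\lambda_m\ge0$.*

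**Proof.** The implications *(a)⇒(b)⇒(c)* were recalled above.

*(c)⇒(a).* Let $Y$ be the image and let $y\notin Y+\operatorname{int}K$. Applying $(A_m)$ to the functions $f_i-y_i$, we obtain $\lambda\in K\setminus\{0\}$ with $\lambda\cdot(y'-y)\ge0$ for all $y'\in\operatorname{conv}Y$. Hence $y\notin\operatorname{conv}Y+\operatorname{int}K$.

*(c)⇒(d).* Apply $(A_m)$ to $f_0-v,f_1,\dots,f_m$. Evaluation at the Slater point shows that $\lambda_0>0$.

*(d)⇒(c).* Let $f_0<0,\dots,f_r<0$ be a minimal inconsistent subsystem. If $r=0$ then $f_0\ge0$. Otherwise, for small $\varepsilon>0$, statement (d) applies to the constraints $f_i+\varepsilon\le0$, $1\le i\le r$, and the value is nonnegative. Normalize the multipliers, including that of $f_0$, and let $\varepsilon\to0$. □

We denote by $\overline{\mathcal C}$ the closure of $\mathcal C$ for locally uniform convergence. It is admissible if $\mathcal C$ is.

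**Lemma 2.3.** *Let $\mathcal C$ be admissible.*

1. *For each $p$ there is a coercive $u_p\in\mathcal C$ which vanishes at $p$ and is positive elsewhere.*
2. *$(A_m)$ implies $(L_m)$.*
3. *If $\mathcal C$ has $(L_m)$, then so has $\overline{\mathcal C}$.*

**Proof.**

1. Take a coercive $g\in\mathcal C$ with minimum $0$, and two zeros $a,b$ of $g$ at maximal distance. If $u_0(p)=g(a+p)+g(b+p)$ vanishes, then $|a-b\pm p|\le|a-b|$, and so $p=0$. Now translate $u_0$.

2. Let $p$ be a local minimizer of $G=\max_{1\le i\le m}f_i$. We may suppose $G(p)=0$. For small $\delta>0$ we have $G\ge0$ on $\{u_p<\delta\}$, so $(A_m)$ gives $\lambda_0(u_p-\delta)+\sum\lambda_if_i\ge0$. Evaluation at $p$ shows that $\lambda_0=0$. Therefore $G\ge0$ everywhere.

3. Let $p$ be a local minimizer of $G=\max f_i$, with $f_i\in\overline{\mathcal C}$, and let $G_j\to G$ be maxima of $m$ members of $\mathcal C$. Fix $\varepsilon>0$ and a small closed ball centred at $p$. For large $j$ the minimum of $G_j+\varepsilon u_p$ on the ball is attained at an interior point. This function is again a maximum of $m$ members of $\mathcal C$, so that minimum is global. In the limit $G+\varepsilon u_p\ge G(p)$, and we let $\varepsilon\to0$. □

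## 3. Classes whose local minimizers are global

Until Theorem 3.6, $\mathcal C$ is a closed admissible class with property $(L_1)$.

Let $V$ be the linear hull of the convolutions $f*\rho$ with $f\in\mathcal C$ and $\rho\in C_c^\infty(\mathbb{R}^n)$, and let $\mathcal S=\mathcal C\cap V$. If $\rho\ge0$, then $f*\rho$ is a limit of nonnegative combinations of translates of $f$, so it belongs to $\mathcal S$. Thus $\mathcal S$ is dense in $\mathcal C$ and $V=\mathcal S-\mathcal S$. The space $V$ contains the affine functions and is invariant under translation and differentiation. We call $f\in V$ *reduced* if $f(0)=0$ and $Df(0)=0$.

Put
$$W=\{D^2f(0):f\in V\},\qquad \Gamma=\{D^2f(0):f\in\mathcal S\}.$$
The same sets are obtained at any other point. The convex cone $\Gamma$ spans $W$, and its interior $\Gamma^\circ$ in $W$ satisfies $\Gamma+\Gamma^\circ\subset\Gamma^\circ$.

The class $\mathcal S$ contains a coercive function $g$, and $g-\varepsilon|\cdot|^2$ has a local minimizer for small $\varepsilon>0$. Hence $\Gamma$, and therefore $\Gamma^\circ$, contains a positive definite form. We fix a reduced $u\in\mathcal S$ such that $I=D^2u(0)\in\Gamma^\circ$ is positive definite. In this section $I$ is the inner product of $\mathbb{R}^n$, and we identify symmetric forms with self-adjoint operators. Applying $(L_1)$ to $f+\varepsilon u$ we obtain
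$$f\in\mathcal S\text{ reduced},\quad D^2f(0)\succeq0\quad\Longrightarrow\quad f\ge0\text{ on }\mathbb{R}^n. \tag{3.1}$$

Let $\Sigma$ be the set of singular positive semidefinite elements of $\Gamma^\circ$. We call $A\in\Sigma$ *regular* if the dimension of the kernel is constant near $A$ in $\Sigma$. By upper semicontinuity of this dimension, the regular elements form a dense open subset of $\Sigma$. Let $\mathcal E$ be the set of nonzero vectors in their kernels.

**Lemma 3.1.**

1. *Let $A$ be regular, $E=\ker A$ and $B\in W$. Then the form $B$ is a multiple of $I$ on $E$. If $e\in E\setminus\{0\}$, $B(e,e)=0$, and $B(e,e'(0))=0$ for every smooth curve $e(s)$ in $\mathcal E$ with $e(0)=e$, then $Be=0$.*
2. *If $B\in\Gamma$ is positive semidefinite on $\operatorname{span}\mathcal E$, then $B\succeq0$.*
3. *Given $A\in\Sigma$ and reduced $g_1,\dots,g_r\in V$, there is a reduced $h\in\mathcal S$ with $D^2h(0)=A$ such that $h+\sum t_ig_i\in\mathcal S$ for all small real $t_i$.*

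**Proof.**

1. Let $\lambda(s)$ be the least eigenvalue of $A+sB$. For small $s$ the form $A+sB-\lambda(s)I$ is a regular element of $\Sigma$ whose kernel has dimension $\dim E$. So $\lambda(s)$ and this kernel depend smoothly on $s$. Let $e(s)$ be the projection of $e\in E$ onto the kernel. Differentiating at $0$ we get
$$Ae'+Be=\lambda'e.$$
Pairing with vectors of $E$ shows that $B=\lambda'I$ on $E$. If $e\neq0$ and $B(e,e)=0$, then $\lambda'=0$ and $B(e,e')=-A(e',e')$. If this number is zero, then $Ae'=0$, and so $Be=0$.

2. If the least eigenvalue of $B$ were $-t<0$, then $B+tI$ would belong to $\Sigma$ and be positive definite on $\operatorname{span}\mathcal E$. But the regular elements are dense, so its kernel contains a limit of unit vectors of $\mathcal E$.

3. Write each $g_i$ as a difference of two reduced members of $\mathcal S$, and let $\sigma$ be the sum of these $2r$ members. For small $\varepsilon>0$ we have $A-\varepsilon D^2\sigma(0)=D^2h_1(0)$ for some reduced $h_1\in\mathcal S$. Take $h=h_1+\varepsilon\sigma$. □

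From now on a vector $a$ also denotes the directional derivative $\partial_a$, and products of vectors are compositions of derivatives. An identity between such operators means that they agree on $V$. By translation invariance it suffices to check it at the origin for all $f\in V$. Identities may be multiplied by any operator with constant coefficients.

**Lemma 3.2.** *Let $A$ be regular, $E=\ker A$ and $e\in E\setminus\{0\}$. Exactly one of the following statements holds:*

*(i) $e^3=ce^2$ for some $c\ne0$.*

*(ii) There is $\nu\in\operatorname{span}\mathcal E$ such that*
$$e^3+3e\nu=0,\qquad e^2\nu+\nu^2=0,\qquad \nu^2a=0\ \text{ for all }a\in\mathbb{R}^n. \tag{3.2}$$

*In case (ii), $\nu$ can be chosen so that either $\nu=0$, or else $\dim E=1$, $\nu\notin E$ and $e\nu\ne0$.*

**Proof.** In case (i) we have $e^5=c^3e^2\neq0$, and in case (ii) we have $e^5=9e\nu^2=0$. So the cases exclude each other.

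Suppose that $\dim E\ge2$. For $f\in V$, Lemma 3.1.1 applied to $D^2(\partial_af)(0)$ gives $D^3f(0)(a,\cdot,\cdot)=\chi(a)I$ on $E$. Choose a unit vector $a\in E$ orthogonal to $e$. Then
$$\chi(e)=D^3f(0)(e,a,a)=\chi(a)\langle e,a\rangle=0.$$
Thus $e^3=0$, and (ii) holds with $\nu=0$. In the rest of the proof $E=\mathbb{R}e$.

*Step 1. A curve of minimizers.* Fix a reduced $h_0\in\mathcal S$ with $D^2h_0(0)=A$. By (3.1), $h_0\ge0$. By the implicit function theorem, the points near $0$ at which $Dh_0$ vanishes on $e^\perp$ form a smooth curve $\gamma$ tangent to $e$. It contains all zeros of $h_0$ near $0$. All statements about $\gamma$ refer to its germ at $0$.

Let $g\in V$ be reduced, and take $h$ from Lemma 3.1.3 for the functions $u,h_0,g$. We claim that $h$ and $h_0$ vanish on $\gamma$.

For $p$ near $0$, let $\lambda(p)$ be the least eigenvalue of $D^2h(p)$ relative to $D^2u(p)$. It is simple, hence smooth, and it has a smooth eigenvector field $v$ with $v(0)=e$. The function $h-\lambda(p)u$ belongs to $\mathcal S$ and has a positive semidefinite Hessian at $p$. By (3.1) it lies above its tangent plane at $p$. Its second derivative at $p$ in the direction $v(p)$ is zero, so its third derivative in that direction is zero as well. Differentiating
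$$(D^2h-\lambda D^2u)(v,v)=0$$
along $v$ therefore gives $\partial_v\lambda=0$. On the integral curve of $v$ through $0$ we obtain successively $\lambda=0$, $D^2h\,v=0$, $Dh=0$ and $h=0$. By (3.1) we also have $h\ge\varepsilon h_0$ for small $\varepsilon>0$. Hence $h_0$ vanishes on this integral curve, which must then be $\gamma$. This proves the claim.

If $D^2g(0)(e,e)=0$, there is a constant $C$ such that $A\pm\varepsilon D^2g(0)+C\varepsilon^2I\succeq0$ for small $\varepsilon>0$. Then $h\pm\varepsilon g+C\varepsilon^2u\ge0$, and letting $\varepsilon\to0$ we find $g=0$ on $\gamma$. Consequently, for every $f\in V$ there is a number $c_f$ such that
$$f(p)=f(0)+Df(0)p+c_fu(p)\quad\text{on }\gamma. \tag{3.3}$$
If $D^2g(0)e=0$, then (3.1) gives $\varepsilon|g|\le h$ for small $\varepsilon>0$. Thus
$$g\text{ reduced},\quad D^2g(0)e=0\quad\Longrightarrow\quad Dg=0\text{ on }\gamma. \tag{3.4}$$

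Apply (3.3) to $\partial_ah_0$, which vanishes on $\gamma$ and has linear part $A(a,\cdot)$. It follows that the component orthogonal to $e$ of a point $p\in\gamma$ is $u(p)\nu_0$, for a fixed vector $\nu_0$. If $\nu_0=0$, then $\gamma$ is straight and (3.3) gives $e^3=ce^2$, with $c=\partial_e^3u(0)/\partial_e^2u(0)$. This is (i), or (ii) with $\nu=0$.

*Step 2. The curved case.* Let $\nu_0\ne0$. Then $\gamma$ is a plane curve with nonzero curvature, on which $u$ agrees with a linear function. By (3.3) every $f\in V$ agrees on $\gamma$ with an affine function. Rescaling $\nu_0$ and adding a suitable multiple of $e$, we obtain $\nu\notin E$ and a parametrization
$$\gamma(t)=te+\eta(t)\nu,\qquad \eta(t)=t^2/2+O(t^4).$$
The vector $\gamma'(t)$ lies in the kernel of the regular element $D^2h_0(\gamma(t))$. Hence $\nu\in\operatorname{span}\mathcal E$.

Differentiating $Dh_0(\gamma(t))=0$ twice, we see that $B=D^2(\partial_eh_0)(0)$ satisfies $Be=-A\nu$. So $B(e,e)=0$ and $B(e,\nu)\ne0$. Since $e^2\neq0$, the operators $e^2$ and $e\nu$ are linearly independent on $V$.

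For $f\in V$ the function $f\circ\gamma$ is a combination of $1,t,\eta$. Therefore $(f\circ\gamma)'''=(\eta'''/\eta'')(f\circ\gamma)''$. Use $s=\eta'(t)$ as parameter and write
$$\eta''=\omega(s)=1+c_2s^2+c_3s^3+c_4s^4+O(s^5).$$
Then $\eta'''/\eta''=\omega'(s)$, and the equation says that $R(s)f$ vanishes at $\gamma(t)$, where
$$R(s)=(e+s\nu)^3+3\omega(s)(e+s\nu)\nu-\omega'(s)(e+s\nu)^2.$$
Let $R_j$ be the Taylor coefficients of $R$. If $R_0,\dots,R_{j-1}$ vanish on $V$, then the coefficient of $s^j$ in $(R(s)f)(\gamma(t))$ is $(R_jf)(0)$. By induction all $R_j$ vanish on $V$. The first four give
$$e^3+3e\nu=0,\qquad 3e^2\nu+3\nu^2=2c_2e^2,$$
$$3e\nu^2=c_2e\nu+3c_3e^2,\qquad \nu^3=3c_3e\nu-c_2\nu^2+4c_4e^2.$$
Multiplying the second identity by $e$ and using the first, we get $e\nu^2=c_2e\nu$. The third becomes $2c_2e\nu=3c_3e^2$, and so $c_2=c_3=0$. This proves the first two identities of (3.2).

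Finally, fix $a\in\mathbb{R}^n$. By (3.4), the functional $f\mapsto((e^2+\nu)af)(0)$ vanishes whenever $D^2f(0)e=0$. Hence $(e^2+\nu)a=eb$ for some vector $b$. Multiplication by $\nu$ gives $e\nu b=0$. Since $e^2(e^2+\nu)=2\nu^2$, multiplication by $e^2$ gives $2\nu^2a=e^3b=-3e\nu b=0$. □

We call $e$ *exponential* in case (i) and *parabolic* in case (ii). We always choose $\nu$ as in the last sentence of the lemma. From (3.2) we get $(e+t\nu)^3+3(e+t\nu)\nu=0$ for all $t$. Therefore, in the parabolic case,
$$t\mapsto f(p+te+t^2\nu/2)\ \text{ is quadratic on }\mathbb{R},\ \text{ for all }f\in V,\ p\in\mathbb{R}^n. \tag{3.5}$$
Let $L$ be the linear hull of the parabolic vectors, and $L_0$ that of all the corresponding vectors $\nu$.

**Lemma 3.3.** *The exponential vectors lie on finitely many mutually orthogonal lines $\mathbb{R}e_i$, where $e_i^3=e_i^2$. These lines are orthogonal to $L$, and $L_0\subset L$. With $z_i=\langle e_i,\cdot\rangle/|e_i|^2$ we have $e_ia=z_i(a)e_i^2$ for all $a$. Every $f\in V$ is the sum of a function constant along all the $e_i$ and a function $\sum_i(\alpha_i\exp z_i+\beta_iz_i)$.*

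**Proof.** Let $e$ be exponential, scaled so that $e^3=e^2$, and let $e(s)$ be a smooth curve in $\mathcal E$ through $e$. For small $s$ we have $\partial_{e(s)}^5u(0)\ne0$. So $e(s)^3=c(s)e(s)^2$, where $c$ is smooth and $c(0)=1$. Let $a$ be the derivative of $e(s)/c(s)$ at $0$. Differentiation gives $3e^2a=2ea$. Multiplying by $e$ we obtain $e^2a=0$, and then $ea=0$.

Since $a-e'(0)\in\mathbb{R}e$, Lemma 3.1.1 shows that $Be=0$ for every $B\in W$ with $B(e,e)=0$. Subtracting a multiple of $I$ from an arbitrary $B\in W$, we deduce that $eb=z(b)e^2$ for all $b$, where $z=\langle e,\cdot\rangle/|e|^2$. Hence $be^2=z(b)e^2$. It follows that $\partial_e^2f=\alpha\exp z$ for a constant $\alpha$, and that $\partial_e(f-\alpha\exp z)$ is constant.

If $e_1,e_2$ are two distinct vectors of this kind, then $z_1\neq z_2$ and
$$\partial_{e_1}\partial_{e_2}u=\langle e_1,e_2\rangle\exp z_1=\langle e_1,e_2\rangle\exp z_2.$$
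So they are orthogonal, and the decomposition of $f$ follows. Lastly, if $b^5=0$, then $0=e_ib^5=z_i(b)^5e_i^2$. Thus $L$ and $L_0$ are orthogonal to the $e_i$. Since $L_0\subset\operatorname{span}\mathcal E$, we get $L_0\subset L$. □

We now straighten all the parabolas with one change of variables.

**Lemma 3.4.** *There is a quadratic shear $\Phi=\mathrm{id}-N$ with the following properties.*

1. *$N$ takes values in $L_0$ and is constant along $L_0$ and along the $e_i$.*
2. *$\ell\circ\Phi\in\mathcal S$ for every affine function $\ell$.*
3. *$\Phi(p+te+t^2\nu/2)=\Phi(p)+tD\Phi(p)e$ for every parabolic $e$.*
4. *$\Phi$ conjugates each translation to an affine mapping whose linear part preserves $L$.*

**Proof.** Let $b$ be one of the vectors $\nu$ which generate $L_0$, and let $f\in\mathcal S$. By (3.2), $\partial_b^2f$ is a constant $C$. Hence
$$f(\cdot+sb)=f+s\partial_bf+s^2C/2. \tag{3.6}$$
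Subtract the constant, divide by $|s|$ and let $s\to\pm\infty$. Since $\mathcal C$ is closed, $\pm\partial_bf\in\mathcal S$. By linearity this holds for all $b\in L_0$ and $f\in V$.

If $f\in\mathcal S$ is reduced and $D^2f(0)\succ0$, then $f\ge0$, and (3.6) gives $(\partial_bf)^2\le2Cf$. Both $f$ and $\partial_bf$ are quadratic along each curve in (3.5), so $\partial_bf$ is affine along it. These functions $f$ and the affine functions span $V$. Therefore
$$(e^2+\nu)b=0\quad\text{for every parabolic }e\text{ and every }b\in L_0. \tag{3.7}$$
Multiplying by $e$ and using (3.2), we get $e^3b=0$. This also holds for exponential $e$, because then $eb=0$.

Fix $g=\partial_bf$, with $b\in L_0$ and $f\in V$. Differentiating $e(s)^3g=0$ along a curve in $\mathcal E$ gives $e^2e'g=0$. Lemma 3.1.1, applied to the Hessians of $\partial_eg$, yields $e^2ag=0$ for all $a\in\mathbb{R}^n$ and $e\in\mathcal E$. Differentiating this identity gives $ee'ag=0$. By Lemma 3.1.1 again, the Hessians of $\partial_ag$ annihilate $\operatorname{span}\mathcal E$. Since $\pm\partial_ag=\pm\partial_b\partial_af\in\mathcal S$, these Hessians are zero by Lemma 3.1.2. Thus $\partial_bf$ is quadratic. By (3.7), $\partial_{b'}\partial_bf$ is then constant for all $b,b'\in L_0$.

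Let $\pi$ be the orthogonal projection onto $L_0$, and define
$$N(p)=\pi p-\pi\nabla u(p),\qquad \Phi(p)=(p-\pi p)+\pi\nabla u(p).$$
The mapping $N$ is quadratic with $N(0)=0$ and $DN(0)=0$. Its derivatives along $L_0$ and along the $e_i$ are constant, hence zero. This proves (1) and shows that $\Phi$ is a quadratic shear. Statement (2) follows from $\pm\partial_bu\in\mathcal S$, and (3) from (3.7) and $\nu\in L_0$.

Finally, let $N(\cdot,\cdot)$ be the symmetric bilinear mapping associated with $N$. Then
$$\Phi(p+a)=\Phi(p)-2N(\Phi(p),a)+\Phi(a),$$
and (4) follows since $L_0\subset L$. □

In particular, the class of the functions $\tilde f$, $f\in\mathcal C$, contains the affine functions and has $(L_1)$. We denote by $T_q\tilde f$ the tangent affine function of $\tilde f$ at $q$.

**Lemma 3.5.**

1. *If $f\in\mathcal S$ and $D^2\tilde f(q_0)\succeq0$ at one point $q_0$, then $\tilde f$ is convex.*
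2. *If $f\in V$ and $e\in L$, then $\partial_e\tilde f$ is affine.*

**Proof.**

1. Let $O$ be any open ball centred at $q_0$. Some finite sum of translates of $u$ has its Hessian in $\Gamma^\circ$ throughout the bounded set $\Phi^{-1}(O)$. Add to $f$ a small multiple of $u(\cdot-\Phi^{-1}(q_0))$ and a still smaller multiple of that sum. Since convexity passes to limits, we may thus suppose that $D^2\tilde f(q_0)\succ0$ and that $D^2f\in\Gamma^\circ$ on $\Phi^{-1}(O)$.

   Let $\Omega\subset O$ be the open set where $D^2\tilde f\succ0$. Suppose that it has a boundary point $q=\Phi(p)$ in $O$. The function $h=f-(T_q\tilde f)\circ\Phi$ vanishes at $p$ together with its gradient, and $A=D^2h(p)$ belongs to $\Sigma$. Choose unit vectors $e^{(j)}\in\mathcal E$ converging to some $e\in\ker A$, and put $v=D\Phi(p)e\neq0$.

   If infinitely many $e^{(j)}$ are exponential, then $e$ lies on one of the lines $\mathbb{R}e_i$ and $v=e$. The equation $e^3=ce^2$ then gives $h=0$ on $p+\mathbb{R}e$. Otherwise, (3.5) and Lemma 3.4.3 give
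$$\tilde h\big(q+tD\Phi(p)e^{(j)}\big)=t^2A(e^{(j)},e^{(j)})/2\longrightarrow0.$$
   In both cases $\tilde h=0$ on the line $q+\mathbb{R}v$, so $\tilde f$ is affine on this line.

   For $q'\in\Omega$, property $(L_1)$ gives $\tilde f-T_{q'}\tilde f\ge0$. A nonnegative affine function on a line is constant, so $\partial_v\tilde f(q')=\partial_v\tilde f(q)$. Thus $\partial_v\tilde f$ is constant on $\Omega$, which contradicts the definition of $\Omega$. Hence $\Omega=O$.

2. Let $e$ be a parabolic vector in the kernel of a regular $A$, and take a reduced $h\in\mathcal S$ with $D^2h(0)=A$. By (1), $\tilde h$ is convex. It vanishes on $\mathbb{R}e$, so it is constant on every parallel line.

   For $q=\Phi(p)$ near $0$, the Hessian of $h-(T_q\tilde h)\circ\Phi$ at $p$ belongs to $W$, is positive semidefinite and close to $A$, and annihilates $D\Phi(p)^{-1}e$. It is therefore regular. The vector $D\Phi(p)^{-1}e$ is parabolic, being close to $e$. By (3.5) and Lemma 3.4.3, for all $f\in V$,
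$$\tilde f(q+te)=\tilde f(q)+t\,\partial_e\tilde f(q)+t^2\kappa(q)\qquad(t\in\mathbb{R},\ q\text{ near }0).$$

   Suppose that $\tilde f$ is convex. Given $q,q'$ near $0$ and $\theta\in(0,1)$, write $q=(1-\theta)q'+\theta q''$. Then
$$\tilde f(q+te)\le(1-\theta)\tilde f\big(q'+te/(1-\theta)\big)+\theta\tilde f(q'').$$
   Letting $t\to\infty$ and then $\theta\to0$, we get $\kappa(q)\le\kappa(q')$. So $\kappa$ is constant. Convexity now gives $D^2\tilde f(0)+tD^2\partial_e\tilde f(0)\succeq0$ for every $t$, and hence $D^2\partial_e\tilde f(0)=0$.

   By (1), the functions $f$ with $\tilde f$ convex span $V$. Thus $D^3\tilde f(0)(e,\cdot,\cdot)=0$ for all $f\in V$ and $e\in L$. Translation invariance and Lemma 3.4.4 carry this identity to every point. □

**Theorem 3.6.** *For an admissible class $\mathcal C$ the following statements are equivalent:*

*(a) Every local minimizer of every $f\in\mathcal C$ is global.*

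*(b) There are a quadratic shear $\Phi$ and linear coordinates $(x,y,z)$ on $\mathbb{R}^n$ such that every $f\in\mathcal C$ has the form*
$$\tilde f(x,y,z)=\varphi(x)+\langle My,y\rangle+\langle Px+w,y\rangle+\sum_i(\alpha_i\exp z_i+\beta_iz_i), \tag{3.8}$$
*and $\tilde f$ is convex whenever $M\succeq0$ and all $\alpha_i\ge0$.*

*Here the continuous function $\varphi$, the symmetric matrix $M$, the matrix $P$, the vector $w$ and the numbers $\alpha_i,\beta_i$ depend on $f$. Any of the three groups of variables may be absent.*

**Proof.** *(b)⇒(a).* If $\tilde f$ has a local minimizer, then $M\succeq0$ and all $\alpha_i\ge0$. So $\tilde f$ is convex.

*(a)⇒(b).* By Lemma 2.3.3 we may suppose that $\mathcal C$ is closed. Let $y$ be coordinates on $L$, let the $z_i$ be as in Lemma 3.3, and let $x$ be coordinates on $(\operatorname{span}\mathcal E)^\perp$. Lemmas 3.3, 3.4.1 and 3.5.2 give (3.8) for $f\in V$. The coefficients $M,P,w,\alpha_i,\beta_i$ are determined linearly by finitely many values of $\tilde f$. So they depend continuously on $f$, and (3.8) extends to $\mathcal C$.

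Suppose that $M\succeq0$ and all $\alpha_i\ge0$. If $f\in\mathcal S$, then $D^2\tilde f(0)$ is the Hessian at $0$ of $f-(T_0\tilde f)\circ\Phi$, so it belongs to $\Gamma$. It is positive semidefinite on $\operatorname{span}\mathcal E$. By Lemmas 3.1.2 and 3.5.1, $\tilde f$ is convex.

For a general $f\in\mathcal C$, a translation replaces $M$ by a congruent matrix and each $\alpha_i$ by a positive multiple. Hence the convolutions of $f$ with nonnegative mollifiers satisfy the same sign conditions, and $\tilde f$ is a limit of convex functions. □

## 4. Alternative theorems and necessary conditions of weak efficiency

We now return to property $(A_m)$. We first prove an alternative theorem, with inequalities and equalities, for classes in normal form. Then we show that no other admissible class has $(A_m)$.

**Definition 4.1.** *A class $\mathcal C$ has a* normal form of index $m$ *if there are a quadratic shear $\Phi$ and linear coordinates $(x,y)$ on $\mathbb{R}^n$ such that every $f\in\mathcal C$ satisfies the following two conditions:*

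1. *$\tilde f(x,y)=\varphi_f(x)+\langle M_fy,y\rangle+\langle P_fx+w_f,y\rangle$, with $M_f$ symmetric.*
2. *Either $\tilde f$ is convex, or $M_f$ has at least $m$ negative eigenvalues, counted with multiplicity.*

*Either group of variables may be absent.*

**Theorem 4.2 (Alternative Theorem).** *Let $\mathcal C$ be an admissible class with a normal form of index $m$, and let $2\le r\le m+1$. Let $f_0,\dots,f_m\in\mathcal C$, and suppose that $-f_i\in\mathcal C$ for $i\ge r$. Consider the statements*

*(i) There is $p\in\mathbb{R}^n$ with $f_i(p)<0$ for $i<r$ and $f_i(p)=0$ for $i\ge r$.*

*(ii) There is $\lambda\ne0$ with $\lambda_i\ge0$ for $i<r$ and $\sum\lambda_if_i\ge0$ on $\mathbb{R}^n$.*

*If (i) fails, then (ii) holds.*

**Proof.** A coercive $u\in\mathcal C$ has $M_u\succ0$, and we choose the coordinates $y$ so that $M_u$ is the identity. If $f\in\mathcal C$ and the least eigenvalue of $M_f$ is $-t<0$, then it has multiplicity at least $m$. Indeed, it suffices to apply Definition 4.1.2 to $f+(t-\varepsilon)u$ for small $\varepsilon>0$.

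Put
$$F=(\tilde f_0,\dots,\tilde f_m),\qquad Y=F(\mathbb{R}^n),\qquad K=\mathbb{R}^r_+\times\{0\},\qquad S=Y+K.$$
Call $a\in\mathbb{R}^{m+1}$ *distinguished* if there is a subspace $E$ of the $y$-space, with $\dim E\ge m$, such that $\langle M_{f_i}v,v\rangle=a_i|v|^2$ for all $v\in E$ and all $i$. Let $C$ be the convex cone generated by $K$ and the distinguished vectors.

*Step 1: $S+C\subset S$.* Let $a\ne0$ be distinguished, $q\in\mathbb{R}^n$ and $\tau\ge0$. For $v\in E$ we have
$$F(q+v)=F(q)+\ell(v)+|v|^2a,$$
with $\ell$ linear. The mapping $(v,s)\mapsto\ell(v)+sa$ is defined on a space of dimension at least $m+1$. Either it has a nonzero kernel, or it is bijective and the preimage of $-K$ has dimension $r\ge2$. In both cases there is $(v,s)$ with $v\ne0$ and $\ell(v)+sa\in-K$. Choose $t\ge0$ with $t^2|v|^2-\tau=ts$. Then $F(q)+\tau a\in F(q+tv)+K$. Repeating this argument proves the inclusion.

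*Step 2: $\operatorname{conv}Y\subset Y+\operatorname{cl}C$.* Let $\lambda$ belong to the dual cone of $C$. It belongs to the dual cone $K'$ of $K$, so $\sum\lambda_if_i\in\mathcal C$. We claim that $M_\lambda=\sum\lambda_iM_{f_i}$ is positive semidefinite.

Suppose not. Choose $\lambda'\in\operatorname{int}K'$ close to $\lambda$, at which the multiplicity of the least eigenvalue of $M_{\lambda'}$ is locally constant. This eigenvalue is negative, so its eigenspace has dimension at least $m$. Differentiating the eigenvalue equation as in Lemma 3.1.1, we see that every $M_{f_i}$ is scalar on this eigenspace. The resulting distinguished vector $a$ satisfies $\lambda\cdot a<0$ if $\lambda'$ is close enough to $\lambda$. This is a contradiction.

Thus $\lambda\cdot F$ is convex for every $\lambda$ in the dual cone of $C$. By the bipolar theorem,
$$\sum\theta_jF(q_j)-F\Big(\sum\theta_jq_j\Big)\in\operatorname{cl}C$$
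for every convex combination, as required.

*Step 3.* Denote the relative interior by $\operatorname{ri}$. The two steps give
$$\operatorname{conv}S+\operatorname{ri}C\subset Y+C\subset S.$$
By Step 1, $C$ is parallel to the affine hull of $S$. Hence every point of $\operatorname{ri}\operatorname{conv}S$ belongs to $\operatorname{conv}S+\operatorname{ri}C$, and so to $S$. If (i) fails, the convex sets $\operatorname{ri}\operatorname{conv}S$ and $-\operatorname{ri}K$ are disjoint. A separating functional satisfies (ii). □

**Remark.** The restriction $r\ge2$ is needed, as shown by the system $-t^2<0$, $t=0$ in the class of quadratic functions on $\mathbb{R}$.

**Theorem 4.3 (Main Theorem).** *Let $\mathcal C$ be an admissible class on $\mathbb{R}^n$ and let $m\ge1$. The following statements are equivalent:*

*(a) Every $(f_0,\dots,f_m)\in\mathcal C^{m+1}$ is GSCL, that is, the equivalent conditions of Proposition 2.2 hold.*

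*(b) $\mathcal C$ has a normal form of index $m$.*

*If they hold and $m\ge2$, then $\Phi$ can be taken to be the identity.*

**Proof.** *(b)⇒(a).* This is Theorem 4.2 with $r=m+1$.

*(a)⇒(b).* By Lemma 2.3, $\overline{\mathcal C}$ has $(L_m)$. We apply Section 3, with its notation, to $\overline{\mathcal C}$.

*There are no exponential vectors.* Suppose that $e_1$ is one, in the kernel of a regular $A$. The form $A-\varepsilon I$ belongs to $\Gamma$ for small $\varepsilon>0$ and is negative at $e_1$. So some member of $\overline{\mathcal C}$, and by continuity some $f\in\mathcal C$, has $\alpha_1<0$ in (3.8). By Proposition 2.2(d), applied to the constraint $u_0-1\le0$, the function $f+\lambda u_0$ is bounded below for some $\lambda\ge0$.

Consider $g=f+\lambda u_0(\cdot-se_1)\in\mathcal C$. For large $s$ its coefficient $\alpha_1$ is negative. Its part independent of $z_1$ differs by a constant from that of $f+\lambda u_0$, and hence is bounded below. After adding an affine function we have
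$$g=g_1+|\alpha_1|(1-\exp z_1),$$
where $g_1\ge0$ is constant along $e_1$. The functions $g$ and $z_1$ are nowhere both negative. However, no nontrivial nonnegative combination of them is bounded below on $\mathbb{R}e_1$. This contradicts $(A_1)$.

For $m=1$ the result now follows from Theorem 3.6. Let $m\ge2$.

*Every regular kernel has dimension at least $m$.* Suppose that $A$ is regular and $E=\ker A$ has dimension $d<m$. Take a nonzero $e\in E$, its vector $\nu$, and a complement $E'$ of $E$ containing $\nu$. Choose linear forms $\ell_0,\dots,\ell_d$ which vanish on $E'$, have sum zero, and span the dual of $E$. By Lemma 3.1.3 there is a reduced $h$ with $D^2h(0)=A$ and $h-\varepsilon u\in\mathcal S$. We take $\varepsilon>0$ so small that $A-\varepsilon I$ is positive definite on $E'$.

The function $G=h-\varepsilon u+\max_j\ell_j$ is a maximum of $d+1\le m$ members of $\overline{\mathcal C}$. There are positive constants $c,c'$ such that, for small $v\in E$ and $v'\in E'$,
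$$G(v+v')\ge c|v'|^2-c'|v|^2+c|v|.$$
So $0$ is a local minimizer. On the other hand, (3.5) gives
$$G(te+t^2\nu/2)=-\varepsilon t^2|e|^2/2+O(|t|).$$
This contradicts $(L_m)$.

By Lemma 3.2 all the vectors $\nu$ are now zero. Hence $L_0=\{0\}$ and $\Phi=\mathrm{id}$.

*The index.* Let $f\in\mathcal C$ be nonconvex. By Theorem 3.6, $M_f$ is not positive semidefinite. Mollification does not change $M_f$, so we may suppose that $f\in\mathcal S$. Let $-t<0$ be the least eigenvalue of $D^2f(0)$. Then $D^2f(0)+tI\in\Sigma$ is a limit of regular elements, so its kernel contains an $m$-dimensional subspace of $L$. On this subspace $M_f$ is negative definite. □

In particular, an admissible class with $(A_{n+1})$ consists of convex functions. Under Euclidean invariance the whole list is short.

**Corollary 4.4.** *Let $\mathcal C$ be an admissible class which is invariant under all Euclidean isometries of $\mathbb{R}^n$. Then every member of $\mathcal C^{m+1}$ is GSCL if and only if one of the following holds:*

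1. *All members of $\mathcal C$ are convex.*
2. *$m=1$ and all members of $\mathcal C$ are quadratic.*
3. *$m\le n$ and $\mathcal C$ is the space of the functions $a|p|^2+\ell(p)$, with $a\in\mathbb{R}$ and $\ell$ affine.*

**Proof.** Each listed class has a normal form of index $m$. Conversely, assume $(A_m)$. Applying $e^3+3e\nu=0$ to the functions $p\mapsto f(-p)$ gives $e^3-3e\nu=0$. Thus $e\nu=0$, so $\nu=0$ and $\Phi=\mathrm{id}$. The cone $\Gamma$ is invariant under the orthogonal group, and hence so is $L=\operatorname{span}\mathcal E$. If $L=\{0\}$, all members are convex. If $L=\mathbb{R}^n$, all are quadratic.

It remains to consider $m\ge2$ and a class of quadratic functions which are not all convex. The cone of the matrices $M_f$ contains the identity matrix, by averaging a positive definite member over the orthogonal group. Suppose that it contains a nonscalar matrix. Then it spans all symmetric matrices, since the orthogonal group acts irreducibly on the traceless ones. So it contains a matrix whose least eigenvalue is negative and simple. Adding a multiple of the identity we obtain exactly one negative eigenvalue, which is impossible. Hence the cone consists of the scalar matrices, and the index condition reads $m\le n$. □

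The first three of the following examples show that the shear, the exponential terms and the mixed term $\langle Px,y\rangle$ all occur. The remaining ones concern the hypotheses.

**Example 4.5.**

1. The quadratic functions of $(p_1,\,p_2-p_1^2)$ form an admissible class on $\mathbb{R}^2$ with $(A_1)$. It contains Rosenbrock's function $(1-p_1)^2+100(p_2-p_1^2)^2$. This function has a minimizer and is not convex, so $\Phi$ cannot be the identity.

2. The linear hull of $1,t,\exp t$ is an admissible class on $\mathbb{R}$ with $(L_1)$. The pair $1-\exp t$, $t$ shows that $(A_1)$ fails.

3. Let $x\in\mathbb{R}$, $y=(y_0,y')\in\mathbb{R}\times\mathbb{R}^2$, and let $J$ be the rotation of $\mathbb{R}^2$ by a right angle. Consider the functions
$$\varphi(x)+rx^2+ty_0^2+s|y'|^2+2\langle y_0b+xJb,\,y'\rangle+\ell(x,y),$$
with $\varphi$ convex, $\ell$ affine, $t\in\mathbb{R}$, $b\in\mathbb{R}^2$, $r,s\ge0$ and $rs\ge|b|^2$. They form an admissible class. If $s>0$, the displayed quadratic form equals
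$$s\big|y'+(y_0b+xJb)/s\big|^2+(t-|b|^2/s)y_0^2+(r-|b|^2/s)x^2.$$
If $s=0$, then $b=0$. So a member which is convex in $y$ is convex, and the class has $(A_1)$. No substitution $y\mapsto y+xv$ removes the mixed term from all members.

4. Coercivity cannot be omitted. The affine functions, together with all continuous $f$ such that $f(p)/|p|\to-\infty$, form a translation invariant convex cone with $(A_1)$. Its members can have local minimizers which are not global.

5. The affine functions cannot be omitted. The functions $\psi(\exp t)$, with $\psi$ convex on $(0,\infty)$, form a translation invariant convex cone in which all systems are CL. It contains $\cosh t$, and also $\exp 2t-\exp t$, which is neither convex nor quadratic.

6. Translation invariance cannot be omitted. For $n\ge3$, every pair of functions $\psi(|p|^2)+\ell(p)$, with $\psi$ convex and $\ell$ affine, is CL, because the image of $(|p|^2,\ell_1,\ell_2)$ is convex. This class contains $(|p|^2-1)^2$, whose minimizers form a sphere. In a normal form the set of minimizers is homeomorphic to a convex set.

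7. Corollary 4.4 fails in a Hilbert space of infinite dimension. There the convex functions of $|p|^2$ and finitely many continuous linear forms make up a convex cone invariant under isometries. All its systems are CL, for the same reason as in (6), and it contains $(|p|^2-1)^2$.

Lastly, we consider the vector problem
$$\mathbb{R}^k_+-\operatorname{Min}\{f(p):p\in\mathbb{R}^n,\ g(p)\in-\mathbb{R}^l_+,\ h(p)=0\}, \tag{4.1}$$
where $f,g,h$ have $k\ge1$, $l$ and $s$ components respectively. A feasible point $p_0$ is *weakly efficient* if no feasible $p$ satisfies $f(p)\in f(p_0)-\operatorname{int}\mathbb{R}^k_+$. The passage from scalar multipliers to an operator follows [9, Theorem 3.8].

**Corollary 4.6.** *Let $\mathcal C$ be an admissible class with $(A_m)$ which contains the components of $f$, $g$, $h$ and $-h$. Suppose that $k+l\ge2$, $k+l+s\le m+1$, and*
$$0\in\operatorname{int}\big((g,h)(\mathbb{R}^n)+\mathbb{R}^l_+\times\{0\}\big). \tag{4.2}$$
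*If $p_0$ is weakly efficient for (4.1), then there is a linear operator $T:\mathbb{R}^{l+s}\to\mathbb{R}^k$, with $T(\mathbb{R}^l_+\times\{0\})\subset\mathbb{R}^k_+$ and $T(g(p_0),h(p_0))=0$, such that $p_0$ is weakly efficient for the unconstrained problem*
$$\mathbb{R}^k_+-\operatorname{Min}\{f(p)+T(g(p),h(p)):p\in\mathbb{R}^n\}.$$

**Proof.** By Theorem 4.3, $\mathcal C$ has a normal form of index $k+l+s-1$. Theorem 4.2 gives $\mu\in\mathbb{R}^k_+$ and $\lambda\in\mathbb{R}^l_+\times\mathbb{R}^s$, not both zero, such that
$$\mu\cdot(f(p)-f(p_0))+\lambda\cdot(g(p),h(p))\ge0\quad\text{for all }p.$$
By (4.2), $\mu\ne0$. Taking $p=p_0$ and using feasibility, we get $\lambda\cdot(g(p_0),h(p_0))=0$. Choose $c\in\mathbb{R}^k_+$ with $\mu\cdot c=1$, and put $T\zeta=(\lambda\cdot\zeta)c$. Then $p_0$ minimizes $\mu\cdot(f+T(g,h))$ on $\mathbb{R}^n$, and so it is weakly efficient for the unconstrained problem. □
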